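# Disentanglement From Forbidden Combinations: Which Couplings Make Orthogonal Factors Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generative models whose Jacobian has orthogonal columns and whose latent factors limit one another's ranges. The limits are unknown increasing functions, imposed in both directions along the edges of a graph, and coupled factors reach zero together. We prove that these models are identifiable if and only if the graph is connected and is not a path. The positive result covers every $C^3$ orthogonal decoder in every ambient dimension, without independence, analyticity or genericity. On a path with at least three vertices, at most one real parameter is lost, and spherical coordinates show that this loss occurs. The smoothness requirement is sharp: Lipschitz second derivatives do not suffice for any graph.

## 1. Introduction

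Disentangled representation learning seeks the factors that generated a dataset. With an unrestricted nonlinear decoder, the data do not determine them (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Simon et al. (2026) propose to define factors by two properties. They act on the observations in orthogonal directions, and all combinations of their values occur, so that the latent support is a hypercube. The accompanying identifiability proof also uses analyticity and a condition on each pair of decoders, which excludes "purely joint variation" of their relative frame.

Many factors do not occur in all combinations. Objects come in all sizes, but their length, width and height stay within some proportion of one another. The three color channels of a moderately saturated surface fade to black together. In such data, some pairs of factors are *coupled*: the value of one restricts the range of the other. Missing combinations look like a loss of information, but they also give the support boundary faces that a hypercube lacks. This suggests a question:

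*Which patterns of coupling make orthogonality sufficient for identifiability?*

For two-sided couplings with a common zero, we answer it completely. The answer depends only on the graph of coupled pairs, which must be **connected and not a path**. The learner need not know the graph, the coupling functions or the density, and no condition on joint variation is required. In particular, for three or more factors, removing an arbitrarily small volume from the hypercube makes every smooth orthogonal decoder identifiable.

## 2. Related Works

Gresele et al. (2021) introduced orthogonal Jacobians into nonlinear ICA as *Independent Mechanism Analysis*, and Ghosh et al. (2023) extended the framework to manifolds. With independent sources, identifiability is known for local isometries (Horan et al., 2021) and conformal maps (Buchholz et al., 2022). For general orthogonal maps, Buchholz et al. rule out analytic one-parameter deformations that are trivial near the boundary.

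The closest work is Simon et al. (2026). They allow dependent factors, treating hypercubes under the joint-variation condition and other known supports under conformality. We take from them the strategy of aligning two models at a corner and propagating the alignment. Our supports differ from theirs, and on these supports both restrictions on the decoder can be dropped. To our knowledge, earlier results do not identify all smooth orthogonal decoders from the support of a single distribution.

Other recent results for dependent factors use several domains (Timilsina et al., 2026), or sparsity and higher-order separability of the decoder (Matthes et al., 2026). Support geometry has been used through product supports (Roth et al., 2023; Ahuja et al., 2023) and, for linear mixing, through known polytopes (Tatli & Erdogan, 2021).

Several of our tools are classical. We use the identity behind Dupin's theorem and a Ribaucour-type transformation (Darboux, 1910). The hyperbolic nature of the equations for orthogonal coordinates is well established (DeTurck & Yang, 1984; Bobenko et al., 2003). Following characteristics into the vertex of an angle is a standard method for linear hyperbolic problems, where uniqueness depends on a weight at the vertex (Kharibegashvili, 1995). Exchanging two tokens on a graph is a basic example in the theory of configuration spaces (Abrams & Ghrist, 2002). We prove the specific statements that we need.

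## 3. Problem Formulation

A model $(\mathbf f,p_{\mathbf z})$ generates observations $\mathbf x=\mathbf f(\mathbf z)\in\mathbb R^n$. The factors $\mathbf z\in\mathbb R^d$ have a density $p_{\mathbf z}$ with compact support $\Omega$, and $n\ge d\ge2$. A competing model is written $(\mathbf g,p_{\hat{\mathbf z}})$. Its support is $\hat\Omega$, and points of $\hat\Omega$ are denoted by $u$.

**Definition 1.** Two models with $\mathbf f(\Omega)=\mathbf g(\hat\Omega)$ are *equivalent* if the transition $\mathbf h=\mathbf f^{-1}\circ\mathbf g:\hat\Omega\to\Omega$ is a permutation composed with an invertible coordinate-wise map. A class of models is *identifiable* if any two of its members with $\mathbf f_*p_{\mathbf z}=\mathbf g_*p_{\hat{\mathbf z}}$ are equivalent.

Equal observed distributions have equal supports, so they satisfy $\mathbf f(\Omega)=\mathbf g(\hat\Omega)$. Our positive results use only this equality of sets.

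**Assumption 1.** The decoder $\mathbf f$ is a $C^3$ embedding of a neighborhood of $\Omega$ into $\mathbb R^n$, and $\langle\partial_i\mathbf f,\partial_j\mathbf f\rangle=0$ on $\Omega$ for all $i\ne j$.

This assumption alone cannot give identifiability. When $n=d$, the identity decoder explains every dataset. A restriction on the latent distribution is therefore needed.

## 4. Identifiability Conditions

We first define coupled supports and state the identifiability result. We then show that its conditions on the graph and on smoothness are sharp.

### 4.1 Identifiability Under Pairwise Coupling

Let $\Gamma$ be a simple graph on $\{1,\dots,d\}$. Each edge $\{i,j\}$ gives two *arcs*, $(i,j)$ and $(j,i)$.

**Assumption 2 (coupling along $\Gamma$).** For some $T>0$, the compact support has the form
$$
\Omega=\{z\in[0,T)^d:\ z_i\le\varphi_{ij}(z_j)\text{ for every arc }(i,j),\ \ \beta(z)\le1\},\tag{1}
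$$
where:

- **(a)** $\varphi_{ij}\in C^2[0,T]$, $\varphi_{ij}(0)=0$, $\varphi_{ij}'>0$, and $\varphi_{ij}(t)\ge\lambda t$ for some constant $\lambda>1$.
- **(b)** With $\kappa_{ij}=\varphi_{ij}'(0)$, none of the linear inequalities $v_i\le\kappa_{ij}v_j$ follows from the others.
- **(c)** $\beta\in C^1([0,T]^d)$, $\beta(0)<1$, and $\partial_i\beta>0$ for all $i$.

If $\Gamma$ is complete, the *cap* $\beta(z)\le1$ may be replaced by the $d$ caps $z_i\le1$, with $T>1$.

Condition (a) says that coupled factors bound each other and vanish together. For a connected graph, the support therefore has a tip at the origin. Condition (b) says that every listed coupling matters near the origin. It holds whenever all slopes have a common value $\kappa$: the vector with $v_i=\kappa$, $v_j=1/\kappa$ and all other entries equal to $1$ violates only the arc $(i,j)$. The cap bounds the support. In view of Def. 1, it is enough that Asm. 2 holds after a coordinate-wise $C^3$ change of variables.

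**Proposition 1.** *Let two models satisfy Asms. 1 and 2 with connected graphs $\Gamma$ and $\hat\Gamma$, and suppose that $\Gamma$ is not a path. If $\mathbf f(\Omega)=\mathbf g(\hat\Omega)$, then the models are equivalent, and the permutation is an isomorphism between the graphs.*

The two models may have different coupling functions, caps and densities.

The proof is in App. A.1 and A.2. Its idea is to represent the mixing term $\partial_kh_i$ by two tokens, placed on the vertices $i$ and $k$. After normalization, and up to controlled errors, three rules hold:

1. The term does not depend on the factors that carry no token.
2. On a boundary face, the term is unchanged when a token slides along the corresponding edge to a free vertex.
3. Exchanging the two tokens reverses its sign.

Two tokens on a connected graph can trade places exactly when the graph has a cycle or a vertex of degree at least three. In that case the leading mixing term at the tip equals its own negative, so it vanishes. The first two rules then connect every point of the support to the tip through infinitely many reflections at the boundary.

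### 4.2 Sharpness of the Conditions

**Proposition 2.**

1. *If $\Gamma$ is disconnected or is a path, then for every $n\ge d$ there are two inequivalent models with the same observed distribution that satisfy Asms. 1 and 2 with graph $\Gamma$. Both decoders can be real-analytic.*
2. *Let a model satisfy Asms. 1 and 2 on a path with $d\ge3$. Consider all competitors that satisfy these assumptions on a connected graph and have the same observed support. There is a real-valued invariant $c$ such that two competitors are equivalent exactly when their invariants agree. For some models, the values of $c$ include a nontrivial interval.*

Together, Props. 1 and 2 show that **the class of models coupled along $\Gamma$ is identifiable if and only if $\Gamma$ is connected and is not a path.**

**Proposition 3.** *For every connected $\Gamma$ and every $n\ge d$, identifiability fails if $C^3$ is replaced in Asm. 1 by $C^{2,1}$, that is, $C^2$ with Lipschitz second derivatives. One decoder can be linear, and the other real-analytic on its support except at the origin.*

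The proofs are in App. A.3 and A.4.

## 5. Examples

**A shaved hypercube.** For $d\ge3$ and $\kappa>1$, let
$$
\Omega_\kappa=\{z\in[0,1]^d:\ z_i\le\kappa z_j\text{ for all }i,j\}.
$$
Prop. 1 applies with the complete graph. The volume of $\Omega_\kappa$ is $(1-1/\kappa)^{d-1}$, which tends to $1$ as $\kappa\to\infty$. For $d=3$, this is the set of RGB colors with HSV saturation at most $1-1/\kappa$.

**Spherical coordinates.** The ambiguity on the path $1-2-\dots-d$ comes from spherical coordinates followed by stereographic projection:
$$
g_i(u)=\frac{2\sin u_i\prod_{k<i}\cos u_k}{1+\prod_{k=1}^d\cos u_k}.\tag{2}
$$
The ratio $g_i/g_{i+1}=\tan u_i/\sin u_{i+1}$ involves only two variables. Bounds on consecutive Cartesian ratios are therefore also pairwise couplings between angles.

This map also shows that orthogonality does not imply the joint-variation condition of Simon et al. (2026). That condition requires all derivatives of the relative frame to vanish wherever its single-variable derivatives do. The frame of (2), relative to the identity decoder, is constant on each coordinate axis. Its mixed second derivatives at the origin are nonzero, by (11) below.

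**Stars and paths.** For any tree, the tangent cone at the tip is combinatorially a cone over a $(d-1)$-cube. With four factors, the star identifies and the path does not. The number and incidence of the faces therefore do not decide identifiability.

## 6. Discussion and Perspectives

**Dependence as information.** Orthogonal factors can be identified without observing all their combinations. For $d\ge4$, suitably placed couplings on just $d-1$ pairs suffice. For $d=2$ no graph works, since the only connected graph is a path.

**Scope.** The results concern exact supports and exact orthogonality, and we prove no finite-sample or stability bound. The proof needs the support to reach its tip, and Prop. 3 shows that regularity there matters. The counterexamples use the freedom, allowed by Asm. 2, to give the competitor its own cap. One-sided couplings and supports without a tip are not classified here.

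## 7. Conclusion

For smooth orthogonal decoders with pairwise coupled factors, the coupling graph decides identifiability. A connected graph with a cycle or a branching vertex determines the factors. Paths and disconnected graphs admit explicit analytic ambiguities.

## References

- Abrams, A., and Ghrist, R. Finding topology in a factory: configuration spaces. *American Mathematical Monthly*, 2002.
- Ahuja, K., Mahajan, D., Wang, Y., and Bengio, Y. Interventional causal representation learning. *ICML*, 2023.
- Bobenko, A. I., Matthes, D., and Suris, Yu. B. Discrete and smooth orthogonal systems: $C^\infty$-approximation. arXiv:math/0303333, 2003.
- Buchholz, S., Besserve, M., and Schölkopf, B. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.
- Darboux, G. *Leçons sur les systèmes orthogonaux et les coordonnées curvilignes*. Gauthier-Villars, 1910.
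- DeTurck, D., and Yang, D. Existence of elastic deformations with prescribed principal strains and triply orthogonal systems. *Duke Mathematical Journal*, 1984.
- Ghosh, S., Gresele, L., von Kügelgen, J., Besserve, M., and Schölkopf, B. Independent mechanism analysis and the manifold hypothesis. Preprint, 2023.
- Gresele, L., von Kügelgen, J., Stimper, V., Schölkopf, B., and Besserve, M. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.
- Horan, D., Richardson, E., and Weiss, Y. When is unsupervised disentanglement possible? *NeurIPS*, 2021.
- Hyvärinen, A., and Pajunen, P. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
- Kharibegashvili, S. Goursat and Darboux type problems for linear hyperbolic partial differential equations and systems. *Memoirs on Differential Equations and Mathematical Physics* 4, 1995.
- Locatello, F., et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.
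- Matthes, S., Han, Z., and Shen, H. Mechanistic independence: a principle for identifiable disentangled representations. *ICLR*, 2026.
- Roth, K., Ibrahim, M., Akata, Z., Vincent, P., and Bouchacourt, D. Disentanglement of correlated factors via Hausdorff factorized support. *ICLR*, 2023.
- Simon, M. C., Frossard, P., and De Vleeschouwer, C. Unsupervised disentanglement without compromises: how functional orthogonality enforces identifiability. *ICML*, 2026. arXiv:2606.21385.
- Tatli, G., and Erdogan, A. T. Polytopic matrix factorization: determinant maximization based criterion and identifiability. *IEEE Transactions on Signal Processing*, 2021.
- Timilsina, S., Nguyen, H.-S., Shrestha, S., and Fu, X. Content-style identification via differential independence. arXiv:2605.17827, 2026.

# Appendix

## A. Proofs and Detailed Derivations

### A.1 Preliminary Results

Throughout A.1, $d\ge3$, both models satisfy Asms. 1 and 2 with connected graphs, and $\mathbf f(\Omega)=\mathbf g(\hat\Omega)$. Paths are allowed. We write $\wedge$ and $\vee$ for coordinate-wise minimum and maximum. A constraint is *tight* where it holds with equality. Constants $C$ depend only on the two models.

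**Preliminary 1 (geometry of a coupled support).**

1. *On $\Omega$ we have $z_i\le Cz_j$ for all $i,j$. If $z,z'\in\Omega$, then $z\wedge z'\in\Omega$. If also $z'\le z$, the path $s\mapsto z'\vee(z\wedge s\mathbf 1)$ joins $z'$ to $z$ in $\Omega$.*
2. *The tangent cone at any point is obtained by linearizing the tight constraints. It has nonempty interior, and $\Omega$ is the closure of its interior.*
3. *The tangent cone has strictly more facets at the origin than at any other point.*
4. *Let $z\in\Omega\setminus\{0\}$ and $i\ne k$. Call an arc outgoing if it starts in $\{i,k\}$ and ends outside. There is a piecewise linear path in $\Omega$ from $z$ along which $z_i,z_k$ are fixed and the other coordinates do not increase. At its endpoint, a tight outgoing arc defines a facet of the tangent cone.*

*Proof.* (1) Chain the bounds $\varphi_{ij}(t)\le Ct$ along the connected graph. The arc constraints hold on the diagonal, and they are preserved by $\wedge$ and $\vee$ because the $\varphi_{ij}$ are increasing. Lowering coordinates preserves the caps.

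(2) It suffices to find a vector $v^0$ that satisfies all linearized tight constraints strictly. Indeed, for $v$ in the linearized cone and $\delta>0$, the point $z+t(v+\delta v^0)$ is then interior to $\Omega$ for small $t>0$.

At the origin, take $v^0=\mathbf 1$. At $z\ne0$, all coordinates are positive by (1), and a tight arc $(i,j)$ has $z_i>z_j$. Take $v^0_l=-e^{\Lambda z_l}$. For large $\Lambda$, we have $v_i^0<\varphi_{ij}'(z_j)v_j^0$ on every tight arc, and $v^0$ strictly decreases every cap.

(3) Let $N\ge2$ be the number of edges. The cone at the origin is
$$
\mathcal K=\{v:\ v_i\le\kappa_{ij}v_j\text{ for every arc}\}.
$$
The sign constraints are implied, since $v_i\le\kappa_{ij}\kappa_{ji}v_i$. By Asm. 2(b), $\mathcal K$ has $2N$ facets.

At any other point, at most one arc of each edge is tight. This leaves at most $N+1<2N$ facets. For a complete graph with caps $z_i\le1$, suppose that $a$ caps are tight. Both arcs are then slack on each of the $\binom a2$ edges between those vertices. The count is at most $N-\binom a2+a\le N+1$.

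(4) Replace $z_j$ by $z_j\wedge s$ for all $j\notin\{i,k\}$, and decrease $s$ from $\max_l z_l$. Only outgoing arcs can become violated. Such an arc exists, because the graph is connected and $d\ge3$, and it is violated at $s=0$. Stop as soon as an outgoing arc is tight.

At this endpoint, take the vector $v^0$ from (2) and set its entries $i$ and $k$ to zero. The resulting vector violates the linearized tight outgoing arcs and satisfies every other linearized tight constraint. It lies outside the tangent cone, so it violates a facet inequality. That inequality must come from an outgoing arc. ∎

An embedding has local $C^3$ left inverses on open subsets of $\mathbb R^n$. Hence $\mathbf h$ and $\mathbf h^{-1}$ extend locally to $C^3$ maps. By Preliminary 1(2), their derivatives on the supports do not depend on the extensions, and differential identities pass from the interior to the boundary. In particular, $J_{\mathbf h}$ is invertible and maps tangent cones onto tangent cones.

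**Preliminary 2 (alignment at the tip).** *We have $\mathbf h(0)=0$. After relabeling the coordinates of $u$, the graphs coincide and $J_{\mathbf h}(0)$ is diagonal with positive entries.*

*Proof.* Preliminary 1(3) gives $\mathbf h(0)=0$. Identify the two tangent spaces through $J_{\mathbf h}(0)$. We obtain one cone $\mathcal K$ and two bases of linear forms, $(z_i)$ and $(u_i)$. All these forms are positive on $\mathcal K\setminus\{0\}$. By Asm. 1, both bases are orthogonal for the inner product on forms induced from observation space.

Up to positive multiples, the facet forms of $\mathcal K$ are $\ell_{ij}=\kappa_{ij}z_j-z_i$. The edges of $\Gamma$ partition them into *$z$-pairs* $\{\ell_{ij},\ell_{ji}\}$. The edges of $\hat\Gamma$ partition the same forms into *$u$-pairs*. We show that the partitions agree.

A $u$-pair $\{\ell,\ell'\}$ has two properties.

- **(α)** For every facet form $\xi$, the numbers $\langle\xi,\ell\rangle$ and $\langle\xi,\ell'\rangle$ are both zero or have strictly opposite signs. This holds because $\langle\ell,\ell'\rangle<0$, and a form from another edge shares at most one $u$-coordinate with the pair.
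- **(β)** The two forms have no common zero in $\mathcal K\setminus\{0\}$, because their span contains a $u$-coordinate.

Suppose that this pair is not a $z$-pair. Since $\langle\ell,\ell'\rangle<0$, it equals $\{\ell_{ij},\ell_{jk}\}$ with $i,j,k$ distinct.

If $i$ had a neighbor $l\ne j$, then $\langle\ell_{il},\ell_{ij}\rangle>0$ and $\langle\ell_{il},\ell_{jk}\rangle\ge0$, contradicting (α). The form $\ell_{lk}$ likewise excludes a neighbor $l\ne j$ of $k$. So $i$ and $k$ are leaves. The point with $z_i=\kappa_{ij}$, $z_k=1/\kappa_{jk}$ and all other coordinates $1$ then lies in $\mathcal K$ and contradicts (β).

Thus each edge plane $\operatorname{span}(z_i,z_j)$ is also an edge plane of the $u$-basis. Every edge meets another edge, say at $j$. Their two planes intersect in $\mathbb Rz_j$, which must therefore be a $u$-axis. Its orthogonal complement $\mathbb Rz_i$ within the first plane is then a $u$-axis too. Positivity on $\mathcal K$ fixes the signs, and equality of the edge planes identifies the graphs. ∎

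We now rescale coordinates by positive constants so that $J_{\mathbf h}(0)=I$. The two models then have the same slopes $\kappa_{ij}$. Preliminaries 3 and 4 hold whichever model is rescaled, since the description of tangent cones and the inequality $\kappa_{ij}\kappa_{ji}>1$ are unaffected. Set
$$
\sigma(u)=\sum_iu_i,\qquad E(u)=\max_{i\ne k}|\partial_kh_i(u)|,\qquad W_i(u)=\|\partial_i\mathbf f(\mathbf h(u))\|^2,\qquad w_i=W_i(0).
$$
The columns of $J_{\mathbf h}$ have norms bounded below. So, for a small fixed $\epsilon>0$, the numbers $|\partial_ih_i|$ are bounded below wherever $E\le\epsilon$. Call a point *aligned* if $E\le\epsilon$ and all $\partial_ih_i>0$ there.

**Preliminary 3 (three local relations).** *If $\epsilon$ is small enough, the following hold at aligned points, for distinct $i,j,k$. First,*
$$
|\partial_j\partial_kh_i|\le CE.\tag{3}
$$
*Second, the functions $\alpha_i=W_i\,\partial_ih_i=w_i+O(\sigma)$ are bounded below by a positive constant, and*
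$$
|\alpha_i\,\partial_kh_i+\alpha_k\,\partial_ih_k|\le CE^2.\tag{4}
$$
*Third, if $u\ne0$ and the tight arc $(i,j)$ defines a facet of the tangent cone at $u$, then*
$$
\partial_kh_i=\varphi_{ij}'(h_j)\,\partial_kh_j.\tag{5}
$$

*Proof.* Differentiating the orthogonality relations shows that any two of
$$
\langle\partial_j\partial_k\mathbf f,\partial_i\mathbf f\rangle,\qquad
\langle\partial_i\partial_k\mathbf f,\partial_j\mathbf f\rangle,\qquad
\langle\partial_i\partial_j\mathbf f,\partial_k\mathbf f\rangle
$$
sum to zero. So all three vanish, which is Dupin's identity. The same holds for $\mathbf g=\mathbf f\circ\mathbf h$, and the chain rule gives
$$
0=\sum_aW_a\,\partial_j\partial_kh_a\,\partial_ih_a+\sum_{a,b,c}\langle\partial_a\partial_b\mathbf f,\partial_c\mathbf f\rangle\,\partial_jh_a\,\partial_kh_b\,\partial_ih_c .
$$
In the first sum, the terms with $a\ne i$ are $O(E)$. In the second, the term $(a,b,c)=(j,k,i)$ vanishes and all others are $O(E)$. This proves (3).

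For (4), isolate the terms $a=i$ and $a=k$ in $\sum_aW_a\,\partial_ih_a\,\partial_kh_a=0$.

For (5), recall that $J_{\mathbf h}$ maps facets to facets. Some tight constraint at $\mathbf h(u)$ therefore has an inward normal $\nu$ with
$$
J_{\mathbf h}^\top\nu=\hat\varphi_{ij}'(u_j)e_j-e_i .
$$
The matrix $J_{\mathbf h}^{-\top}$ is within $O(\epsilon)$ of a diagonal matrix whose entries lie between fixed positive constants. The derivative $\hat\varphi_{ij}'$ also lies between positive constants. For small $\epsilon$, it follows that $\nu_j>0>\nu_i$.

Inward normals of caps have no positive entry, and $(i,j)$ is the only arc with these signs. Hence $\nu$ is a positive multiple of $\varphi_{ij}'(h_j)e_j-e_i$. The $k$-th entry of the displayed equation gives (5). ∎

**Preliminary 4 (the leading mixing term).** *There are constants $c_{ik}$ such that, for $i\ne k$,*
$$
\partial_kh_i(u)=w_kc_{ik}\,u_iu_k+o(\sigma^2)\qquad\text{as }u\to0.\tag{6}
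$$
*They satisfy*
$$
c_{ik}=-c_{ki},\qquad c_{ik}=c_{jk}\quad\text{for every edge }\{i,j\}\text{ and }k\notin\{i,j\}.\tag{7}
$$

*Proof.* The functions $\partial_kh_i$ are $C^2$ and vanish at the origin, near which all points are aligned. Let $r\in\{1,2\}$, and suppose that their Taylor terms of degree less than $r$ vanish, so that $E=O(\sigma^r)$. Denote the terms of degree $r$ by $\Theta_{ik}$.

Compare orders along rays through the interior of $\mathcal K$. By (3), $\partial_j\Theta_{ik}=0$ for $j\notin\{i,k\}$. We can thus write
$$
\Theta_{ik}=w_k\sum_{p+q=r}c_{ik}^{pq}\,u_i^pu_k^q .
$$
By (4), $c_{ik}^{pq}=-c_{ki}^{qp}$.

Take $v$ in the relative interior of the facet $(i,j)$ of $\mathcal K$. Set $u_l=tv_l$ for $l\ne i$, and $u_i=\hat\varphi_{ij}(tv_j)$. For small $t>0$, this point lies in $\hat\Omega$ and $(i,j)$ is its only tight constraint. Dividing (5) by $t^r$ and letting $t\to0$ gives $\Theta_{ik}(v)=\kappa_{ij}\Theta_{jk}(v)$. Since $v_i=\kappa_{ij}v_j$ and $(v_j,v_k)$ ranges over an open set,
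$$
\kappa_{ij}^{\,p-1}c_{ik}^{pq}=c_{jk}^{pq}.\tag{8}
$$

Let $p\ne1$. Applying (8) to both arcs of the edge gives $(\kappa_{ij}\kappa_{ji})^{p-1}c_{ik}^{pq}=c_{ik}^{pq}$. So $c_{ik}^{pq}=0$ whenever $i$ has a neighbor other than $k$.

Otherwise $i$ is a leaf attached to $k$, and $k$ has another neighbor $l$. The case just treated gives $c_{il}^{pq}=0$, hence $c_{li}^{qp}=0$. Relation (8) on the edge $\{k,l\}$ gives $c_{ki}^{qp}=0$, so again $c_{ik}^{pq}=0$.

By antisymmetry, the coefficients with $q\ne1$ vanish as well. For $r=1$ nothing remains, so the argument applies with $r=2$. There only $c_{ik}=c_{ik}^{11}$ remains, and antisymmetry and (8) give (7). ∎

**Preliminary 5 (propagation from the tip).** *If $E=o(\sigma^2)$ at the origin, then $\mathbf h$ is coordinate-wise on all of $\hat\Omega$.*

*Proof.* The hypothesis and conclusion are invariant under rescaling. We rescale only $z$, so that $\hat\varphi_{ij}(t)\ge\lambda t$ still holds. Define
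$$
\hat\Omega_s=\hat\Omega\cap\{\sigma\le s\},\qquad
m(s)=\sup_{\hat\Omega_s\setminus\{0\}}\frac E{\sigma^2},\qquad
b_{ik}(u)=\frac{|\partial_kh_i(u)|}{w_ku_iu_k}.
$$
By Preliminary 1(1), $u_iu_k$ is comparable to $\sigma^2$. Hence $\max_{i\ne k}b_{ik}$ is comparable to $E/\sigma^2$.

In steps (i) and (ii), assume that $E\le\epsilon$ on $\hat\Omega_s$. This set is connected and contains the origin, and the $\partial_ih_i$ do not vanish on it. All its points are therefore aligned.

*(i) One reflection.* Start from $u\in\hat\Omega_s\setminus\{0\}$ with tokens on $i$ and $k$. Follow the path of Preliminary 1(4) to its endpoint $u'$. Along this path, $u_iu_k$ is constant and $\sum_j|du_j|=|d\sigma|$. Thus (3) gives
$$
b_{ik}(u)\le b_{ik}(u')+C\int_{\sigma(u')}^{\sigma(u)}m(t)\,dt .
$$
If the outgoing facet arc at $u'$ starts at $k$, exchange the two indices. By (4), at $u'$,
$$
b_{ik}\le(1+C\sigma)\,b_{ki}+C\sigma^2m(s)^2 .
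$$
We may now call the arc $(i,j)$. Since $u_i'=\hat\varphi_{ij}(u_j')$, relation (5) gives
$$
b_{ik}(u')=\frac{\varphi_{ij}'(h_j(u'))\,u_j'}{\hat\varphi_{ij}(u_j')}\;b_{jk}(u')\le\big(1+C\sigma(u')\big)\,b_{jk}(u').
$$
The inequality holds because both coupling functions are $C^2$ and have the same slope at zero. Move the token from $i$ to $j$. The product of the two coordinates carrying tokens shrinks by a factor of at least $\lambda$.

*(ii) Infinitely many reflections.* Repeat (i) indefinitely. Let $\sigma_r$ and $b_r$ be the values of $\sigma$ and of the current $b_{ik}$ after $r$ steps. The sequence $\sigma_r$ is nonincreasing, satisfies $\sigma_r\le C\lambda^{-r/2}$, and
$$
b_r\le(1+C\sigma_{r+1})\,b_{r+1}+C\int_{\sigma_{r+1}}^{\sigma_r}m(t)\,dt+C\sigma_{r+1}^2m(s)^2 .
$$
Both $\prod_r(1+C\sigma_r)$ and $\sum_r\sigma_r^2$ are bounded independently of the starting point. The hypothesis gives $b_r\to0$. Iterating, and taking the supremum over starting points and pairs, we obtain
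$$
m(s)\le C\int_0^sm(t)\,dt+Cm(s)^2.\tag{9}
$$

*(iii) Continuation.* Let $s_0=\sup\{s\ge0:E=0\text{ on }\hat\Omega_s\}$, and suppose that it is finite. Every $u\ne0$ is a limit of points $u\wedge t\mathbf 1$ with smaller $\sigma$. So $E=0$ on $\hat\Omega_{s_0}$.

The function $E/\sigma^2$, extended by zero at the origin, is continuous on the compact set $\hat\Omega$. Hence $m(s)\to0$ as $s\downarrow s_0$. For $s$ slightly above $s_0$, inequality (9) therefore applies and gives
$$
m(s)\le C\big(s-s_0+m(s)\big)\,m(s)\le\tfrac12m(s).
$$
Then $m(s)=0$, contradicting the definition of $s_0$. So $E\equiv0$.

*(iv) Conclusion.* Two points $u,u'$ with $u_i=u_i'$ are joined to $u\wedge u'$ by the paths of Preliminary 1(1). These paths keep the $i$-th coordinate fixed, so $h_i$ is constant along them. Hence $h_i$ is a function of $u_i$ alone. It is strictly increasing, because $\partial_ih_i>0$ along the paths $u\wedge t\mathbf 1$. ∎

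### A.2 Proof of Proposition 1

A connected graph that is not a path has $d\ge3$. By Preliminaries 2, 4 and 5, it suffices to show that every $c_{ik}$ vanishes.

Place a first token on $i$ and a second on $k$. By (7), $c_{ik}$ is unchanged when either token slides along an edge to a free vertex. These moves are reversible.

*Step 1: all $|c_{ik}|$ are equal.* Slide one token along a shortest path until the two tokens occupy an edge. They can pass from an edge $\{a,b\}$ to an adjacent edge $\{b,e\}$ by the moves $b\to e$ and $a\to b$. Since the graph is connected, any unordered pair of vertices can be reached from any other.

*Step 2: some $c_{ik}$ is zero.* The graph has a cycle or a vertex of degree at least three.

On a cycle $v_1,\dots,v_r$, start at $(v_1,v_2)$. Move the second token around to $v_r$, then the first to $v_2$, then the second to $v_1$.

At a vertex $o$ with distinct neighbors $a,b,e$, use
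$$
(a,b)\to(o,b)\to(e,b)\to(e,o)\to(e,a)\to(o,a)\to(b,a).
$$
In either case, some pair satisfies $c_{ik}=c_{ki}=-c_{ik}$. By Step 1, all coefficients vanish. ∎

### A.3 Proof of Proposition 2

*Step 1: a common construction.* Fix $\kappa>1$, and let
$$
\mathcal K=\{z\ge0:\ z_i\le\kappa z_j\text{ for every arc}\},\qquad
\Omega=\mathcal K\cap\Big\{\sum_iz_i\le\eta\Big\}.
$$
Take $\mathbf f$ to be the identity and $p_{\mathbf z}$ uniform on $\Omega$. For $n>d$, append zero coordinates to both decoders.

Let $\mathbf g$ be $C^1$ near the origin, with $\mathbf g(0)=0$ and $J_{\mathbf g}(0)=I$. Suppose that, near the origin,
$$
\mathbf g(u)\in\mathcal K\iff u\ge0\ \text{ and }\ u_i\le\hat\varphi_{ij}(u_j)\text{ for every arc},\tag{10}
$$
with smooth functions $\hat\varphi_{ij}(t)=\kappa t+O(t^2)$.

Choose $T$ small, and then $\eta$ much smaller. The set $\hat\Omega=\mathbf g^{-1}(\Omega)$ satisfies Asm. 2 with the cap $\hat\beta=\eta^{-1}\sum_ig_i$. With $p_{\hat{\mathbf z}}=(\mathbf g^{-1})_*p_{\mathbf z}$, the two observed distributions agree. The models are inequivalent if $J_{\mathbf g}$ has a nonzero off-diagonal entry at points of $\hat\Omega$ arbitrarily close to the origin.

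*Step 2: paths.* The spherical coordinates
$$
\Big(\sin u_1,\ \cos u_1\sin u_2,\ \dots,\ \sin u_d\prod_{k<d}\cos u_k,\ \prod_{k\le d}\cos u_k\Big)
$$
induce the diagonal metric $\sum_i\big(\prod_{k<i}\cos^2u_k\big)\,du_i^2$. Stereographic projection is conformal, so the map (2) has orthogonal Jacobian columns. It is analytic near the origin and satisfies (10) with
$$
\hat\varphi_{i,i+1}(t)=\arctan(\kappa\sin t),\qquad
\hat\varphi_{i+1,i}(t)=\arcsin(\kappa\tan t).
$$
Expanding (2) gives $J_{\mathbf g}(0)=I$ and, for $k\ne i$,
$$
\partial_kg_i=\tfrac12\operatorname{sgn}(k-i)\,u_iu_k+O(\|u\|^4).\tag{11}
$$
So the models are inequivalent.

*Step 3: disconnected graphs.* Let $a_1,\dots,a_d$ be functions that vanish at $0$ and are smooth for $t>0$, with bounded first derivatives. Put
$$
\mathbf a(u)=(a_i(u_i))_i,\qquad
\mu(u)=1-2\sum_i\int_0^{u_i}t\,a_i'(t)\,dt,\qquad
\rho=\frac\mu{\|u\|^2},\qquad
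\mathbf y=\mathbf a+\rho u .
$$
Since $\partial_i\rho=-2u_i(a_i'+\rho)/\|u\|^2$, we have
$$
\partial_i\mathbf y=(a_i'+\rho)\Big(e_i-\frac{2u_i\,u}{\|u\|^2}\Big).
$$
These vectors are multiples of the columns of a reflection, so they are orthogonal. Inversion is conformal. Hence, for small $u$ with positive coordinates, the map
$$
\mathbf g=\frac{\mathbf y}{\|\mathbf y\|^2}=\frac{\mu u+\|u\|^2\mathbf a}{D},\qquad
D=\mu^2+2\mu\langle u,\mathbf a\rangle+\|u\|^2\|\mathbf a\|^2,\tag{12}
$$
also has orthogonal Jacobian columns. Differentiating gives, for $k\ne i$,
$$
\partial_kg_i=2\big(u_k\,a_i(u_i)-u_i\,a_k(u_k)\big)+O(\|u\|^4).\tag{13}
$$

Take $a_i(t)=t$ on one component $S$ of $\Gamma$, and $a_i=0$ elsewhere. Then (12) is analytic near the origin, with $J_{\mathbf g}(0)=I$, and orthogonality extends to the boundary by continuity. Each $g_i$ equals $u_i$ times a positive factor that is the same throughout the component of $i$. So (10) holds with $\hat\varphi_{ij}(t)=\kappa t$. For $i\in S$ and $k\notin S$, (13) reads $\partial_kg_i=2u_iu_k+O(\|u\|^4)$. This completes the first assertion.

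*Step 4: the invariant on a path.* Fix a model on the path $1-2-\dots-d$, with $d\ge3$. By Preliminary 2, each competitor can be relabeled and rescaled in a unique way so that $J_{\mathbf h}(0)=I$. Any pair of tokens $(i,k)$ with $i<k$ can be slid to $(1,2)$. By (7),
$$
c_{ik}=c\,\operatorname{sgn}(k-i),\qquad\text{where }c=c_{12}.
$$

Take two competitors with transitions $\mathbf h,\tilde{\mathbf h}$ and invariants $c,\tilde c$. Their mutual transition $\boldsymbol\psi=\mathbf h^{-1}\circ\tilde{\mathbf h}$ has $J_{\boldsymbol\psi}(0)=I$. Inserting (6) into $J_{\boldsymbol\psi}=J_{\mathbf h}(\boldsymbol\psi)^{-1}J_{\tilde{\mathbf h}}$ gives
$$
\partial_k\psi_i=w_k(\tilde c-c)\operatorname{sgn}(k-i)\,u_iu_k+o(\sigma^2).
$$
If $\tilde c\ne c$, the competitors are inequivalent. If $\tilde c=c$, Preliminary 5 applied to the two competitors shows that they are equivalent.

Finally, in Step 2, replace $\mathbf g(u)$ by $\mathbf g(\tau u)/\tau$ with $0<\tau\le1$. The corresponding support is $\tau^{-1}\mathbf g^{-1}(\tau\Omega)$. It satisfies Asm. 2, because $\tau\Omega$ is obtained by replacing $\eta$ with $\tau\eta$, and the form (1) is invariant under dilations. By (11), the invariant is $\tau^2/2$. So a single observed distribution admits every value $c\in[0,\tfrac12]$. ∎

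### A.4 Proof of Proposition 3

Use (12) with every $a_i$ equal to
$$
a(t)=t\sin(2\pi\log_\kappa t),\qquad a(0)=0 .
$$
This function satisfies $a(\kappa t)=\kappa a(t)$ and $|a^{(r)}(t)|\le C_rt^{1-r}$ for $t>0$. In particular, it is Lipschitz.

*Step 1: regularity.* Since $\Gamma$ is connected, $\mathcal K\setminus\{0\}$ lies in the open positive orthant. Choose a smooth cutoff $0\le\chi\le1$ on $\mathbb R^d\setminus\{0\}$, homogeneous of degree zero. Require that it equals $1$ near $\mathcal K\setminus\{0\}$ and that its support meets the unit sphere in a compact subset of the open orthant. Set
$$
\tilde{\mathbf g}(u)=u+\chi(u)\big(\mathbf g(u)-u\big),\qquad\tilde{\mathbf g}(0)=0 .
$$
On the support of $\chi$, every coordinate is comparable to $\|u\|$. There, the derivatives of order $r$ of $\mu-1$ and $D-1$ are $O(\|u\|^{2-r})$. By (12),
$$
|\partial^\alpha(\tilde{\mathbf g}(u)-u)|\le C\|u\|^{3-|\alpha|}\qquad(|\alpha|\le3).
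$$
So $\tilde{\mathbf g}$ is $C^{2,1}$ near the origin, with $J_{\tilde{\mathbf g}}(0)=I$. Near each small nonzero point of $\mathcal K$ it equals $\mathbf g$, so it is analytic there and has orthogonal Jacobian columns.

*Step 2: the support.* On the support of $\chi$,
$$
\kappa g_j-g_i=\frac{\mu\,(\kappa u_j-u_i)+\|u\|^2\big(a(\kappa u_j)-a(u_i)\big)}{D}.
$$
Because $a$ is Lipschitz, this has the same sign as $\kappa u_j-u_i$ for small $u$. The same is true of $\kappa\tilde g_j-\tilde g_i$, which is a convex combination of the two. For a connected graph, the arc inequalities imply nonnegativity. So (10) holds with $\hat\varphi_{ij}(t)=\kappa t$.

*Step 3: inequivalence.* For a large integer $r$, set $u_i=\kappa^{-r+1/4}$ and all other coordinates equal to $\kappa^{-r}$. This point lies in $\hat\Omega$, and (13) gives
$$
\partial_k\tilde g_i=2u_iu_k+O(\|u\|^4)\ne0 .
$$
Step 1 of A.3 now gives two inequivalent models with the same observed distribution. ∎
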